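# On two formulations of a virtual network functions placement and routing problem: a short proof of the dominance theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single service Virtual Network Functions placement and routing problem, each demand must follow a simple path that visits an instance of the service. Addis, Carello and Gao compared two formulations of this problem, Split Path and Placement and Routing. Their main theorem states that the continuous relaxation of the first never gives a weaker bound than that of the second. We give a short, self-contained proof of this theorem. The only delicate point is to find the node labels required by the Placement and Routing formulation. We obtain them from one formula: the label of a node is its average position in a list made by splicing two topological orders. No decomposition into paths and cycles and no computation of longest or shortest paths is needed.

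*Keywords:* Virtual Network Functions, ILP formulations, Continuous relaxation, Miller–Tucker–Zemlin constraints, Topological order

## 1. Introduction

Network services such as firewalls can run as software on generic servers, in which case they are called Virtual Network Functions (VNFs). An operator must then decide where to install them and how to route the traffic through them. These decisions can be modeled by integer linear programs in several ways, and the strength of the continuous relaxation is a basic criterion for choosing among them.

### 1.1. Modeling paradigms: Split Path vs Placement and Routing

The Split Path formulation (SP) describes a route by two flows, one before the service and one after it. The Placement and Routing formulation (PR) uses a single flow, and excludes cycles by node labels in the style of Miller, Tucker and Zemlin [5].

### 1.2. A short literature review

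In [1, Theorem 3.1], Addis, Carello and Gao state that the relaxation of SP is always at least as strong as that of PR. They add the two flows of each demand and then look for labels compatible with the sum.

Such labels have been studied mostly for the Travelling Salesman Problem. In [6], Padberg and Sung project them out and obtain inequalities on directed cycles. In [7], Velednitsky gives a short proof that the subtour elimination constraints imply the existence of labels, which he defines through shortest path distances. In [4], Gouveia and Pires disaggregate the labels into precedence variables.

### 1.3. Some remarks on the current state of the art

To our knowledge, the argument in [1, Appendix A] is the only one proposed for the dominance theorem. It decomposes the total flow into paths and cycles, classifies the cycles, and bounds the flow on them by 1/2. It then labels the path nodes by longest paths and the cycle nodes by interpolation, and checks the different kinds of arcs separately. Overlapping cycles are not fully covered by this analysis (see Appendix A below). The argument of [7] does not apply directly, since it starts from subtour elimination constraints and SP does not contain them.

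### 1.4. Paper contribution

We prove the theorem for the single service formulations of [1], with no restriction on the network or on the capacities. The whole analysis of paths and cycles is replaced by one inequality per node, (14), and one formula for the labels, (15). All arcs are checked by the same computation.

The addition of the two flows, and the check of the constraints without labels, follow [1]. Cycle cancellation and topological ordering are textbook tools [2], and averaging over a uniform threshold is a standard rounding device (see, e.g., [3]). Our contribution is the spliced order that produces the labels.

Section 2 describes the problem. Section 3 recalls the formulations, proves the theorem and gives two examples. Section 4 concludes.

## 2. Problem description

The network is a directed graph $G(N,A)$ with $n=|N|$ nodes. Every arc has capacity $u$, and every node may host a service instance of capacity $q$. A demand $k\in D$ has an amount $d_k\ge 0$, an origin $o_k$ and a destination $t_k\neq o_k$.[^1] It must be assigned to one instance and routed on a simple path through the node hosting that instance. The number of instances is to be minimized.

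For a vector $f$ indexed by the arcs, we write

$$\mathrm{out}_i(f)=\sum_{j:(i,j)\in A}f_{ij},\qquad \mathrm{in}_i(f)=\sum_{j:(j,i)\in A}f_{ji}.$$

The *support* of $f$ is the set of arcs on which $f$ is positive. The symbol $[i=j]$ equals 1 if $i=j$ and 0 otherwise.

[^1]: Distinct endpoints are implicit in [1], where constraint (11) would otherwise be undefined.

## 3. Mathematical formulation

We keep the equation numbers of [1]. Variable $y_i$ installs a service on node $i$, and $z_i^k$ assigns demand $k$ to it. Both formulations contain

$$\min \sum_{i\in N} y_i \tag{1}$$

$$\sum_{i\in N} z_i^k=1\qquad \forall k\in D \tag{2}$$

$$z_i^k\le y_i\qquad \forall k\in D,\ i\in N \tag{3}$$

$$\sum_{k\in D} d_k z_i^k\le q\qquad \forall i\in N. \tag{4}$$

SP routes demand $k$ by two flows $x^{k1}$ and $x^{k2}$, while PR uses one flow $x^k$. The arc capacity constraints are

$$\text{SP:}\quad \sum_{k\in D} d_k\,(x_{ij}^{k1}+x_{ij}^{k2})\le u\qquad \forall (i,j)\in A \tag{5}$$

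$$\text{PR:}\quad \sum_{k\in D} d_k\,x_{ij}^{k}\le u\qquad \forall (i,j)\in A. \tag{6}$$

The remaining constraints are imposed for every $k\in D$.

**SP:**

$$\mathrm{out}_i(x^{k1})-\mathrm{in}_i(x^{k1})=[i=o_k]-z_i^k\qquad \forall i\in N \tag{7}$$

$$\mathrm{out}_i(x^{k2})-\mathrm{in}_i(x^{k2})=z_i^k-[i=t_k]\qquad \forall i\in N \tag{8}$$

$$\mathrm{in}_i(x^{k1})+\mathrm{in}_i(x^{k2})\le 1\qquad \forall i\in N \tag{9}$$

$$\mathrm{out}_i(x^{k1})+\mathrm{out}_i(x^{k2})\le 1\qquad \forall i\in N \tag{10}$$

**PR:**

$$\mathrm{out}_i(x^{k})-\mathrm{in}_i(x^{k})=[i=o_k]-[i=t_k]\qquad \forall i\in N \tag{11}$$

$$z_i^k\le \mathrm{in}_i(x^k)\qquad \forall i\in N\setminus\{o_k\} \tag{12}$$

$$\pi_j^k\ge \pi_i^k+x_{ij}^k-n\,(1-x_{ij}^k)\qquad \forall (i,j)\in A \tag{13}$$

The labels $\pi_i^k$ are continuous and non-negative, and all other variables are binary. In the continuous relaxations $SP_r$ and $PR_r$, the binary variables range over $[0,1]$.

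### 3.1. Relation between the two formulations

**Theorem 3.1** (Addis, Carello and Gao [1]). *For every feasible solution of $SP_r$ there is a feasible solution of $PR_r$ with the same $y$ and $z$. Consequently, the bound given by $SP_r$ is at least the bound given by $PR_r$.*

The idea is that each of the two flows of a demand can be made acyclic, even though their sum may still contain cycles. Each flow then has its own topological order, and the labels are obtained by mixing the two orders.

**Proof.** Take a feasible solution of $SP_r$ and keep $y$ and $z$, so that (1)–(4) are unaffected.

*Routing.* Suppose that the support of one of the flows $x^{k1},x^{k2}$ contains a directed cycle. Decrease that flow along the cycle by its smallest value on the cycle. This preserves (7) and (8), and does not increase the left-hand sides of (5), (9) and (10). Since the support loses an arc each time, we may assume that each of these flows has an acyclic support.

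Set $x^k=x^{k1}+x^{k2}$. Then $0\le x_{ij}^k\le 1$ by (10), constraint (6) is (5), and (11) is the sum of (7) and (8). For $i\ne o_k$, equation (7) gives $z_i^k\le \mathrm{in}_i(x^{k1})\le \mathrm{in}_i(x^k)$, which is (12).

*Labels.* Fix a demand and omit the index $k$. Put $w_i=\mathrm{out}_i(x^1)$. Then

$$w_i+\mathrm{in}_i(x^2)\le 1\qquad \forall i\in N. \tag{14}$$

Indeed, if $i\neq o$, then $w_i\le \mathrm{in}_i(x^1)$ by (7), and (9) applies. If $i=o$, then $i\ne t$, so $\mathrm{in}_i(x^2)\le \mathrm{out}_i(x^2)$ by (8), and (10) applies.

For $s=1,2$, let $L^s$ be a topological order of $N$ for the support of $x^s$, so that $i$ precedes $j$ in $L^s$ whenever $x_{ij}^s>0$. For $\theta\in(0,1)$, list the nodes in two blocks:

> first the nodes with $w_i>\theta$, in the order $L^1$; then all the other nodes, in the order $L^2$.

Let $p_i(\theta)\in\{0,\dots,n-1\}$ be the position of node $i$ in this list. It is a step function of $\theta$, and we define

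$$\pi_i=\int_0^1 p_i(\theta)\,d\theta\ \ge 0. \tag{15}$$

Consider any arc $(i,j)$.

- If $\theta<x_{ij}^1$, then $i$ precedes $j$ in $L^1$. Moreover, $i$ is in the first block, because $w_i\ge x_{ij}^1>\theta$.
- If $\theta>1-x_{ij}^2$, then $i$ precedes $j$ in $L^2$. Moreover, $j$ is in the second block, because $w_j\le 1-x_{ij}^2<\theta$ by (14).

In both cases $i$ precedes $j$ in the list, so $p_j(\theta)-p_i(\theta)\ge 1$. The two ranges of $\theta$ are disjoint, since $x_{ij}^1+x_{ij}^2\le 1$, and their total length is $x_{ij}$. For every other $\theta$ we have $p_j(\theta)-p_i(\theta)\ge -(n-1)$. Integrating gives

$$\pi_j-\pi_i\ \ge\ x_{ij}-(n-1)(1-x_{ij}), \tag{16}$$

which implies (13). ■

**Remark 3.1.** The proof shows slightly more. By (15) and (16), the theorem still holds if PR is tightened by requiring $\pi_i^k\le n-1$ and replacing $n$ with $n-1$ in (13). Since $y$ and $z$ are unchanged, it also holds when the same constraints on $y$ and $z$ are added to both formulations. This covers the inequalities VI1 and VI2 of [1, Section 3.2].

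The first example illustrates the construction.

**Example 3.1.** Take six nodes, one unit demand from node 1 to node 6, and $u=q=1$. Let $y_5=z_5=1$, and let the nonzero flows be

$$x^1_{12}=x^1_{13}=x^1_{24}=x^1_{34}=\tfrac12,\qquad x^1_{45}=1,\qquad x^2_{52}=x^2_{53}=x^2_{26}=x^2_{36}=\tfrac12 .$$

This solution is feasible for $SP_r$. Each flow is acyclic, but their sum contains the cycles $2\to4\to5\to2$ and $3\to4\to5\to3$.

Here $w=(1,\frac12,\frac12,1,0,0)$, and we may choose $L^1=(1,2,3,4,5,6)$ and $L^2=(1,4,5,2,3,6)$. The list equals $L^1$ for $\theta<\frac12$ and $L^2$ for $\theta\ge\frac12$. Averaging the positions gives $\pi=(0,2,3,2,3,5)$, which satisfies (13).

It is shown in [1] that the two bounds can differ, because $PR_r$ may use a service lying on an isolated cycle. For completeness, we give a small instance of this effect.

**Example 3.2.** Take the path $1-2-3-4$ with arcs in both directions, unit demands $1\to2$ and $4\to3$, and $u=q=2$.

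In $SP_r$, constraints (7)–(9) at node 2 imply that no flow of the first demand leaves node 2. Hence none enters $\{3,4\}$, and summing (7) over this set gives $z_3=z_4=0$ for that demand. Thus $y_1+y_2\ge1$ and, by symmetry, $y_3+y_4\ge 1$. The bound is therefore at least 2.

In $PR_r$, set $y=(0,\frac12,\frac12,0)$. For the first demand take $x_{12}=1$, $x_{34}=x_{43}=\frac12$, $z_2=z_3=\frac12$ and $\pi=(0,1,1,1)$, with its other variables equal to zero. Treat the second demand symmetrically. This is a feasible solution of value 1.

## 4. Conclusions

For the single service problem, the dominance of SP over PR rests on inequality (14): at each node, the unserved flow that leaves and the served flow that enters add up to at most one. This allows the topological orders of the two flows to be spliced, and the average positions in the spliced order are feasible labels. The argument uses exactly two subpaths per demand, and we make no claim about the multiple service formulations of [1, Appendix B].

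## References

[1] B. Addis, G. Carello, and M. Gao, *On a virtual network functions placement and routing problem: Some properties and a comparison of two formulations*, Networks **75** (2020), 158–182.

[2] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[3] D. Bertsimas, C.-P. Teo, and R. Vohra, *On dependent randomized rounding algorithms*, Oper. Res. Lett. **24** (1999), 105–114.

[4] L. Gouveia and J.M. Pires, *The asymmetric travelling salesman problem and a reformulation of the Miller–Tucker–Zemlin constraints*, Eur. J. Oper. Res. **112** (1999), 134–146.

[5] C.E. Miller, A.W. Tucker, and R.A. Zemlin, *Integer programming formulation of traveling salesman problems*, J. ACM **7** (1960), 326–329.

[6] M. Padberg and T.-Y. Sung, *An analytical comparison of different formulations of the travelling salesman problem*, Math. Program. **52** (1991), 315–357.

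[7] M. Velednitsky, *Short combinatorial proof that the DFJ polytope is contained in the MTZ polytope for the asymmetric traveling salesman problem*, arXiv:1805.06997.

## Appendix A. Additional remarks on overlapping cycles

This appendix is not used in the proof. It shows that the labeling rule of [1, Appendix A] does not cover Example 3.1. That rule starts from a decomposition of $x=x^1+x^2$ into simple paths and cycles. Path nodes are labeled by the recursion $\pi_j=\max_i\{\pi_i+x_{ij}\}$ over the path arcs. The remaining nodes of a cycle all receive the same label.

The support of $x$ in Example 3.1 contains four simple paths from node 1 to node 6:

$$(1,2,6),\qquad (1,3,6),\qquad (1,2,4,5,3,6),\qquad (1,3,4,5,2,6).$$

Since $x_{12}=x_{26}$ and neither arc lies on a cycle, the last two paths have the same weight in every decomposition.

- If this weight is positive, the path arcs contain the cycle $2\to4\to5\to2$, and the recursion has no solution.
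- If it is zero, nodes 4 and 5 lie only on cycles and receive the same label. However, $x_{45}=1$, so (13) requires $\pi_5\ge\pi_4+1$.

The difficulty concerns only the labeling rule. As Section 3.1 shows, the theorem of [1] holds as stated.
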